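\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\SubGrad}{\mathsf{SubGrad}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Weakly Convex Minimization Without Lipschitz Constants or Bounded Sublevel Sets: The Subgradient Method Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhao, Zhu, and So proved that the normalized subgradient method reaches an $\eps$-stationary point of a weakly convex function in $O(\eps^{-4})$ iterations if the sublevel sets are bounded. Their bound involves the Lipschitz constant of the function on a set containing the whole trajectory. We remove both the assumption and the constant, without changing the method. For every real-valued weakly convex function that is bounded below, $O(\eps^{-8})$ iterations suffice, and the maximum of the function on one arbitrary ball takes the place of the Lipschitz constant. With bounded sublevel sets we obtain $O(\eps^{-4})$, again with no Lipschitz constant. We show that both bounds are optimal among all randomized first-order algorithms in high dimension, up to universal factors. For functions with growth of degree $p\ge2$, the optimal complexity is $\Theta(\eps^{-8+4/p})$, and the same method attains it without knowing $p$. We also prove convergence under diminishing step sizes and extend the $O(\eps^{-8})$ bound to stochastic subgradients, in both cases without bounded sublevel sets.
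\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f:\R^d\to\R$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex for a given $\rho>0$. Our only other standing assumption is $f^*:=\inf f>-\infty$. A minimizer need not exist. Given step lengths $\beta_k>0$, the normalized subgradient method ($\SubGrad$) is
\[
x^{k+1}=x^k-\beta_k\frac{g(x^k)}{\|g(x^k)\|},\qquad g(x^k)\in\partial f(x^k).
\]
If $g(x^k)=0$, the method stops at a stationary point, so we disregard this case.

Fix $\lambda\in(0,1/\rho)$ and let $f_\lambda$ be the Moreau envelope of $f$ (see Section~\ref{sec:basic}). As in \cite{DD}, a point $x$ is \emph{$\eps$-stationary} if $\|\nabla f_\lambda(x)\|\le\eps$. For a horizon $T$, write
\[
\eps_T:=\min_{0\le k\le T}\|\nabla f_\lambda(x^k)\|,\qquad
S:=\sum_{k=0}^T\beta_k,\qquad
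\Gamma:=f_\lambda(x^0)-f^*+\frac1{2\lambda}\sum_{k=0}^T\beta_k^2,
\]
and put $\theta:=1-\lambda\rho$ and $\calB:=\{x:f_\lambda(x)\le f^*+\Gamma\}$. Under the usual rule
\begin{equation}\label{eq:const}
\beta_k=\frac{c}{\sqrt{T+1}},\qquad k=0,\dots,T,
\end{equation}
with $c>0$, we have $S=c\sqrt{T+1}$, while $\Gamma$ and $\calB$ do not depend on $T$.

\paragraph{Background and goal.}
For Lipschitz $f$, the subgradient method has complexity $O(\eps^{-4})$ \cite{DD}, and no first-order algorithm does better \cite{LP}. Li, Zhao, Zhu, and So \cite[Theorem 2]{LZZS} replaced global Lipschitz continuity by boundedness of the sublevel sets. Under that assumption and \eqref{eq:const}, they proved
\begin{equation}\label{eq:old}
\eps_T^2\le \frac{\Gamma}{\theta S}\,\sL_{\calB'},
\end{equation}
where $\sL_{\calB'}$ is the Lipschitz constant of $f$ on a bounded open convex set $\calB'\supseteq\calB$.

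This result has two limitations. First, it does not apply to losses such as $(X,Y)\mapsto\|XY^\top-A\|_1$, whose invariance under $(X,Y)\mapsto(sX,Y/s)$ makes the sublevel sets unbounded. Second, $\sL_{\calB'}$ can be arbitrarily large even when $\rho$, $\Gamma$, and the diameter of $\calB$ are moderate. Our goal is to remove both limitations and to determine the resulting complexity of \eqref{eq:problem}.

\subsection{Optimal Complexity Bounds for the Subgradient Method}

Let $f^{[r]}(a):=\max_{\|v\|\le r}f(a+v)$. Our main result shows that a single such value can replace the Lipschitz constant.

\begin{theorem}[complexity of $\SubGrad$ for all weakly convex functions]\label{thm:upper}
Let $f$ be $\rho$-weakly convex and bounded below, and let $\beta_0,\dots,\beta_T>0$. Take any $a\in\R^d$ and $r>0$, and set
\[
K:=f^{[r]}(a)-f^*+\frac{\rho r^2}{2\theta}+\frac{\|x^0-a\|^2}{\lambda}.
\]
\begin{enumerate}
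\item[\textup{(a)}] With no further assumption,
\begin{equation}\label{eq:main}
\eps_T^2\le \frac{4K\Gamma}{\theta rS}+8\sqrt{\frac{\Gamma^3}{\lambda\theta^3rS}}.
\end{equation}
\item[\textup{(b)}] If $\calB$ lies within distance $R$ of $x^0$, then
\[
\eps_T^2\le\frac{4\Gamma}{\theta S}\cdot\frac{K+R^2/\lambda}{r}.
\]
\item[\textup{(c)}] With $\delta:=2\lambda\Gamma/S$,
\[
\eps_T^2\le\frac{4\Gamma}{\theta S}\left(\sup_{y\in\calB}\frac{f^{[\delta]}(y)-f(y)}{\delta}+\frac{\rho\delta}{2\theta}\right).
\]
\end{enumerate}
\end{theorem}

The ball is not an input of the method, so the bounds hold for the best choice of $a$ and $r$. Under \eqref{eq:const}, part (a) gives $\eps_T^2=O(T^{-1/4})$, which is a complexity of $O(\eps^{-8})$. Part (b) has the rate of \eqref{eq:old} but no Lipschitz constant. Part (c) recovers \eqref{eq:old} up to a factor $4+o(1)$, because its supremum is at most $\sL_{\calB'}$ for small $\delta$.

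To see the difference between (b) and \eqref{eq:old}, let $f=\varphi+\kappa\dist(\cdot,C)$, where $\varphi$ is weakly convex and coercive and the closed convex set $C$ contains a ball around $x^0$. The right-hand side of (b) is bounded uniformly in the penalty $\kappa$. In contrast, $\sL_{\calB'}$ is of order $\kappa$ whenever $\calB'\not\subseteq C$.

Our second result shows that no first-order algorithm improves on (a) or (b). A \emph{query} at $x$ returns $f(x)$ and the entire set $\partial f(x)$. An algorithm chooses each query point as a measurable function of a random seed and the earlier answers. An output point counts as a query point.

\begin{theorem}[lower bound for all first-order algorithms]\label{thm:lower}
Let $\rho,\Delta,\eps,r,R>0$ satisfy
\begin{equation}\label{eq:range}
\max\{2r,\sqrt{\Delta/\rho}\}\le R\le\frac{\Delta}{256\eps},
\end{equation}
and let $T\le2^{-34}\rho^3\Delta R^4/(r^2\eps^4)$. There is a dimension $d$ with the following property. For every randomized algorithm there is a $\rho$-weakly convex $f:\R^d\to\R$ with $\min f=0$ and
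\begin{equation}\label{eq:growth}
\rho\|x\|^2-25\rho R^2\le f(x)\le\Delta+\rho\|x\|^2+\frac{\rho R^2}{16r}\|x\|\,\mathbf 1_{\{\|x\|>r\}}\qquad\forall x\in\R^d,
\end{equation}
such that, with probability at least $1/2$, none of the first $T$ query points is $\eps$-stationary.
\end{theorem}

Define the \emph{complexity} of a class of functions, of arbitrary dimension, as the least $T$ such that some algorithm reaches an $\eps$-stationary point of each member within $T$ queries with probability at least $2/3$.

\begin{corollary}[optimality of $\SubGrad$]\label{cor:opt}
Let $\lambda=1/(2\rho)$. Let $\mathcal F$ be the class of $\rho$-weakly convex functions with $f(x)-f^*\le\Delta+\rho\|x\|^2$ for $\|x\|\le r$.
\begin{enumerate}
\item[\textup{(a)}] If $512\eps\le\min\{\sqrt{\rho\Delta},\Delta/r\}$, the complexity of $\mathcal F$ is $\Theta\big(\rho^3\Delta^5/(r^2\eps^8)\big)$.
\item[\textup{(b)}] Under \eqref{eq:range}, the complexity of the subclass of $\mathcal F$ for which $\{f_\lambda\le f^*+2\Delta\}$ lies within distance $8R$ of the origin is $\Theta\big(\rho^3\Delta R^4/(r^2\eps^4)\big)$.
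\item[\textup{(c)}] For fixed $p\ge2$, the complexity of the class of $1$-weakly convex functions with $f(x)-f^*\le2^p(1+\|x\|^p)$ for all $x$ is $\Theta(\eps^{-8+4/p})$ as $\eps\to0$.
\end{enumerate}
The constants in \textup{(a)} and \textup{(b)} are universal. Each order is attained by $\SubGrad$ with $x^0=0$ and the rule \eqref{eq:const}.
\end{corollary}

The upper bound in (c) holds for any $\rho$ and any growth constant. For the factorization loss above it gives $O(\eps^{-6})$.

The functions in Theorem~\ref{thm:lower} are high-dimensional and depend on $\eps$. For $\SubGrad$, the exponent in \eqref{eq:main} is sharp even for a fixed function of two variables.

\begin{proposition}[sharpness in the plane]\label{prop:plane}
For each $\gamma\in(0,1)$ there are a $1$-weakly convex $f:\R^2\to(0,\infty)$ and a selection of subgradients such that $\SubGrad$, with $x^0=0$ and any $\beta_k\in(0,1]$, satisfies $\eps_T^2\ge\frac1{16}(1+15S)^{-(1+\gamma)/2}$ for all $T$.
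\end{proposition}

Section~\ref{sec:proofs} contains the proofs of these four statements.

\paragraph{Diminishing step sizes.}
Since Theorem~\ref{thm:upper} allows arbitrary step lengths, it also gives rates when $T$ is not known in advance. In Section~\ref{sec:conv} we record these rates and prove that $\nabla f_\lambda(x^k)\to0$, even if the iterates are unbounded. This removes the sublevel set assumption from \cite[Theorem 3]{LZZS}.

\paragraph{Main ideas and an extension.}
The proof of Theorem~\ref{thm:upper} never bounds $\|g(x^k)\|$. Its potential is the Moreau envelope of $f^{[\delta]}$, which decreases at a rate independent of $\|g(x^k)\|$ as long as it lies below $f(x^k)$. After a quadratic correction, this envelope is convex in $\delta$. Hence one ball controls its distance from $f_\lambda$ everywhere, with a loss that is quadratic in the distance to that ball. A second potential shows that the method stays within $O(1/\eps)$ of $x^0$ until it meets an $\eps$-stationary point. Thus $f$ behaves as if its Lipschitz constant were $O(\eps^{-2})$, which explains the exponent $8$.

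The lower bound realizes this worst case. A narrowing funnel hides a steep function from the initial ball and exposes it at distance of order $1/\eps$. Section~\ref{sec:stoch} adapts the two potentials to noisy subgradients.

\subsection{Prior Work}

For convex $f$, Shor's hyperplane argument \cite{Shor}, in the forms given by Nesterov \cite[Theorem 3.2.2]{Nes} and Grimmer \cite{Gri19}, bounds the best function value by the maximum of $f$ on a small ball around a minimizer. Lemma~\ref{lem:good} below is a weakly convex counterpart. The use of one ball in place of a Lipschitz constant goes back, for convex problems, to the radial methods of Renegar \cite{Ren} and Grimmer \cite{Gri18}. The function $f^{[r]}$ is known as the robust regularization \cite{LewP}. The use of Moreau envelopes as potentials is due to Davis and Drusvyatskiy \cite{DD}, and the perturbation in Lemma~\ref{lem:local} is the one in Ekeland's principle \cite{Eke}.

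For non-Lipschitz weakly convex $f$, the closest result is \eqref{eq:old}. Zhu, Zhao, and Zhang \cite{ZZZ} extend it to composite problems and to conditions such as $\|g(x)\|^2\le c_1(f_\lambda(x)-f^*)+c_2$. Gao and Deng \cite{GD} treat stochastic problems whose Lipschitz parameter grows with $\|x\|$ or is estimated from samples, using coercivity to control the iterates. Other work changes the geometry through relative weak convexity \cite{JBZ,RA}. We know of no earlier rate that covers every weakly convex function bounded below.

Li and Pan \cite{LP} and Liu \cite{Liu} prove $\Omega(\eps^{-4})$ lower bounds for Lipschitz weakly convex functions. Our hard function shares with theirs a maximum over coordinates combined with a smooth measure of progress, and it shares with \cite{Liu} a penalty on negative coordinates. The funnel, which produces the exponents above $4$, is the new element. As in those papers, we handle randomization by a random rotation \cite{WS,CDHS} and a radial branch \cite{DG}, with an angle estimate where the branches meet. For smooth stochastic problems, Fazla et al.\ \cite{Faz} show a related loss, to $\eps^{-6}$, caused by unbounded variance. Our oracle is exact.

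\subsection{Basic Notions}\label{sec:basic}

We use the following standard facts; see \cite{Vial,DD}. The subdifferential of $f$ is $\partial f(x)=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$. It is nonempty and bounded on bounded sets, and
\begin{equation}\label{eq:wc}
f(y)\ge f(x)+\langle g,y-x\rangle-\frac\rho2\|y-x\|^2\qquad\forall y\in\R^d,\ g\in\partial f(x).
\end{equation}
A finite-valued supremum of $\rho$-weakly convex functions is $\rho$-weakly convex. In particular, so is $f^{[r]}$. The subdifferential of a maximum of finitely many such functions is the convex hull of the subdifferentials of the active ones.

For a $\rho$-weakly convex $h$, the function $z\mapsto h(z)+\frac1{2\lambda}\|z-x\|^2$ is $(\theta/\lambda)$-strongly convex. Its minimum value is the Moreau envelope $h_\lambda(x)$, and its minimizer is $\prox_{\lambda,h}(x)$. With $\widehat x:=\prox_{\lambda,f}(x)$, we have $\nabla f_\lambda(x)=(x-\widehat x)/\lambda\in\partial f(\widehat x)$. From $f(\widehat x)\ge f^*$ and from strong convexity, respectively,
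\begin{equation}\label{eq:env}
\frac\lambda2\|\nabla f_\lambda(x)\|^2\le f_\lambda(x)-f^*,\qquad
\frac{\theta\lambda}2\|\nabla f_\lambda(x)\|^2\le f(x)-f_\lambda(x).
\end{equation}
We write $s_+:=\max\{s,0\}$.

\section{Proofs of the Complexity Bounds}\label{sec:proofs}

For $\delta\ge0$, define
\[
U(x;z,\delta):=f^{[\delta]}(z)+\frac{\|z-x\|^2}{2\lambda}+\frac{\rho\delta^2}{2\theta},\qquad e_\delta(x):=\min_zU(x;z,\delta).
\]
Thus $e_\delta$ is the Moreau envelope of $f^{[\delta]}+\rho\delta^2/(2\theta)$, and $e_\delta\ge e_0=f_\lambda\ge f^*$. Since $(s+t)^2\le s^2/(1-\theta)+t^2/\theta$ and $1-\theta=\lambda\rho$,
\begin{equation}\label{eq:young}
\frac\rho2\|z-x+\delta v\|^2\le\frac{\|z-x\|^2}{2\lambda}+\frac{\rho\delta^2}{2\theta}\qquad\text{for }\|v\|\le1\text{ and }\delta\in\R.
\end{equation}
Both of our potentials obey the following recursion.

\begin{lemma}[basic recursion]\label{lem:rec}
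Let $h$ be $\rho$-weakly convex, $z^k=\prox_{\lambda,h}(x^k)$, and $\delta\ge0$. If $U(x^k;z^k,\delta)\le f(x^k)$, then
\[
h_\lambda(x^{k+1})\le h_\lambda(x^k)-\frac{\beta_k\delta}{\lambda}+\frac{\beta_k^2}{2\lambda}.
\]
\end{lemma}

\begin{proof}
Write $g=g(x^k)$ and take a unit vector $v$ with $\langle g,v\rangle=\|g\|$. Applying \eqref{eq:wc} at $y=z^k+\delta v$ and then \eqref{eq:young} gives
\begin{equation}\label{eq:sep}
\langle g,x^k-z^k\rangle\ge\delta\|g\|+f(x^k)-U(x^k;z^k,\delta).
\end{equation}
For any $u\in\R^d$, using $z^k$ as a candidate in the definition of $h_\lambda$ gives
\begin{equation}\label{eq:step}
h_\lambda(x^k-\beta_ku)\le h_\lambda(x^k)-\frac{\beta_k}\lambda\langle u,x^k-z^k\rangle+\frac{\beta_k^2\|u\|^2}{2\lambda}.
\end{equation}
For $u=g/\|g\|$, the inner product is at least $\delta$ by \eqref{eq:sep}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

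We need three lemmas. The first finds a good iterate.

\begin{lemma}\label{lem:good}
Let $\delta=2\lambda\Gamma/S$. For some $k\in\{0,\dots,T\}$,
\[
\frac{\theta\lambda}2\|\nabla f_\lambda(x^k)\|^2\le e_\delta(x^k)-f_\lambda(x^k).
\]
\end{lemma}

\begin{proof}
Suppose not. Then \eqref{eq:env} gives $e_\delta(x^k)<f(x^k)$ for all $k\le T$, and also $e_\delta(x^0)-f^*<2(f_\lambda(x^0)-f^*)$. Take $h=f^{[\delta]}+\rho\delta^2/(2\theta)$, so that $h_\lambda(x^k)=e_\delta(x^k)=U(x^k;z^k,\delta)$. Lemma~\ref{lem:rec} applies at every step, and summing yields the contradiction
\[
0\le e_\delta(x^{T+1})-f^*<2\Gamma-\delta S/\lambda=0.\qedhere
\]
\end{proof}

The second lemma transfers information from one ball to the whole space.

\begin{lemma}\label{lem:ball}
For all $x,a\in\R^d$ and $\delta,r>0$,
\[
\min\{e_\delta(x)-f_\lambda(x),\ f_\lambda(x)-f^*\}\le\frac\delta r\big(U(x;a,r)-f^*\big).
\]
\end{lemma}

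\begin{proof}
If $\delta>r$, use $f_\lambda(x)\le U(x;a,r)$. Now let $\delta\le r$. The value $U(x;z,s)$ is the maximum over $\|v\|\le1$ of
\[
\Big[f(z+sv)+\frac\rho2\|z+sv-x\|^2\Big]+\Big[\frac{\|z-x\|^2}{2\lambda}+\frac{\rho s^2}{2\theta}-\frac\rho2\|z-x+sv\|^2\Big].
\]
The first bracket is convex in $(z,s)$ by weak convexity. The second is a quadratic form in $(z-x,s)$ that is nonnegative by \eqref{eq:young}, so it is convex too. Hence $U(x;\cdot,\cdot)$ is jointly convex, and $s\mapsto e_s(x)$ is convex on $[0,\infty)$. Therefore
\[
e_\delta(x)-e_0(x)\le\frac\delta r\big(e_r(x)-e_0(x)\big)\le\frac\delta r\big(U(x;a,r)-f^*\big).\qedhere
\]
\end{proof}

The third lemma locates the trajectory. The inclusion $x^k\in\calB$ was shown in \cite{LZZS}. The distance bound is our substitute for bounded sublevel sets.

\begin{lemma}\label{lem:local}
For $0\le k\le T$, we have $x^k\in\calB$ and $\theta\eps_T\|x^k-x^0\|\le4\Gamma$.
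\end{lemma}

\begin{proof}
For $\eta\ge0$, put $h=f+\eta\|\cdot-x^0\|$. Let $x$ satisfy $\eta\le\theta\|\nabla f_\lambda(x)\|$, and let $z=\prox_{\lambda,h}(x)$. By strong convexity,
\[
h(z)+\frac{\|z-x\|^2}{2\lambda}+\frac{\theta}{2\lambda}\|z-\widehat x\|^2\le h(\widehat x)+\frac{\|\widehat x-x\|^2}{2\lambda}.
\]
The triangle inequality and \eqref{eq:env} now give
\begin{equation}\label{eq:ekeland}
U(x;z,0)\le f_\lambda(x)+\eta\|z-\widehat x\|-\frac\theta{2\lambda}\|z-\widehat x\|^2\le f_\lambda(x)+\frac{\lambda\eta^2}{2\theta}\le f(x).
\end{equation}
If $\eta\le\theta\eps_T$, this holds at $x^0,\dots,x^T$. Lemma~\ref{lem:rec} with $\delta=0$ then yields
\begin{equation}\label{eq:hbound}
h_\lambda(x^k)\le h_\lambda(x^0)+\frac1{2\lambda}\sum_{j=0}^T\beta_j^2.
\end{equation}
The choice $\eta=0$ shows that $x^k\in\calB$.

Next, $h(z)\ge f^*+\eta\|x-x^0\|-\eta\|z-x\|$ for all $x$ and $z$, so
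\begin{equation}\label{eq:coercive}
\eta\|x-x^0\|\le h_\lambda(x)-f^*+\lambda\eta^2/2.
\end{equation}
Using $\widehat x^0$ as a candidate gives $h_\lambda(x^0)\le f_\lambda(x^0)+\eta\lambda\|\nabla f_\lambda(x^0)\|$. Hence, by \eqref{eq:env},
\begin{equation}\label{eq:initial}
h_\lambda(x^0)-f^*+\lambda\eta^2/2\le4\big(f_\lambda(x^0)-f^*\big)\qquad\text{if }\eta\le\|\nabla f_\lambda(x^0)\|.
\end{equation}
Combining \eqref{eq:hbound}--\eqref{eq:initial} with $\eta=\theta\eps_T$ proves the distance bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\eps_T>0$, and take $\delta$ and $k$ from Lemma~\ref{lem:good}. By that lemma and \eqref{eq:env}, $\frac{\theta\lambda}2\eps_T^2$ is at most the minimum in Lemma~\ref{lem:ball} at $x=x^k$. Since $U(x^k;a,r)-f^*\le K+\|x^k-x^0\|^2/\lambda$, we obtain
\begin{equation}\label{eq:key}
\eps_T^2\le\frac{4\Gamma}{\theta rS}\left(K+\frac{\|x^k-x^0\|^2}{\lambda}\right).
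\end{equation}
Part (b) follows because $x^k\in\calB$.

For (a), insert the distance bound of Lemma~\ref{lem:local} into \eqref{eq:key}. This gives
\begin{equation}\label{eq:AB}
\eps_T^2\le A+\frac B{\eps_T^2},\qquad A:=\frac{4K\Gamma}{\theta rS},\qquad B:=\frac{64\Gamma^3}{\lambda\theta^3rS}.
\end{equation}
Either $\eps_T^2\le\sqrt B$ or $B/\eps_T^2\le\sqrt B$. In both cases $\eps_T^2\le A+\sqrt B$, which is \eqref{eq:main}.

For (c), note that $\widehat x^k\in\calB$, because $f_\lambda(\widehat x^k)\le f(\widehat x^k)\le f_\lambda(x^k)$. Moreover, $e_\delta(x^k)\le U(x^k;\widehat x^k,\delta)$, that is,
\[
e_\delta(x^k)-f_\lambda(x^k)\le f^{[\delta]}(\widehat x^k)-f(\widehat x^k)+\frac{\rho\delta^2}{2\theta}.
\]
Lemma~\ref{lem:good} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first build an unscaled hard function. Let
\[
\chi(s):=(-1-s)_++(1-|s-2|)_+,\qquad\phi(s):=\int_s^\infty\chi(\tau)\,d\tau.
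\]
The function $\chi$ is $1$-Lipschitz and $\phi$ is nonincreasing. Also $0\le\phi(s)\le1+s^2/2$, $\phi=1$ on $[-1,1]$, and $\phi=\chi^2/2$ on $[2,\infty)$.

Fix integers $N\ge5$ and $m\ge1$ and a real number $D\in[4,N]$. Put $n=Nm$ and $R_0=\sqrt{(D+1)^2+9N}$. For $\xi=(t,y)\in\R\times\R^n$, define
\[
z_j:=\sqrt m\,y_j,\qquad b_j:=\frac1m\sum_{l<j}\phi(z_l),\qquad P:=\max_{1\le j\le n}(3-z_j-b_j),\qquad q:=\frac12\min\{D,(D-t)_+\}^2,
\]
and
\[
H(\xi):=(D+1-t)_++2b_{n+1}+(P-q)_+.
\]
The term $q$ is the funnel: it switches off the steep term $P$ near the origin and vanishes for $t\ge D$. Let $\Pi_k$ be the map that sets $y_{k+1},\dots,y_n$ to zero.

\begin{lemma}\label{lem:hard}
The function $H$ is $2$-weakly convex and vanishes at a point of norm $R_0$. For all $\xi$ and $g\in\partial H(\xi)$:
\begin{enumerate}
\item[\textup{(a)}] $0\le H(\xi)\le4N+\|\xi\|^2+(\sqrt m\|\xi\|-q)_+$.
\item[\textup{(b)}] If $1\le k\le n$ and $|z_j|<\frac1{2m}$ for all $j\ge k$, then $H=H\circ\Pi_k$ near $\xi$.
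\item[\textup{(c)}] $\langle g,\xi\rangle\ge-R_0\|g\|$.
\item[\textup{(d)}] If $z_i<2$ for some $i$, then $\|g\|>1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $-q=\max\{-D^2/2,-(D-t)_+^2/2\}$, the function $H$ is a maximum of finitely many separable functions with $2$-Lipschitz gradients. Hence it is $2$-weakly convex. It vanishes when $t=D+1$ and all $z_j=3$, and this point has norm $R_0$.

Let $J$ be the set of indices that attain the maximum in $P$, and write $g=(g_0,\dots,g_n)$. By the maximum rule, there are weights $w_j\ge0$ with sum $W\le1$ and the following properties. We have $w_j>0$ only if $j\in J$ and $P\ge q$, and we have $W=1$ if $P>q$. For $l\ge1$,
\begin{equation}\label{eq:gl}
-g_l=\sqrt m\,w_l+\Big(2-\sum_{j>l}w_j\Big)\frac{\chi(z_l)}{\sqrt m}\ \ge\ \sqrt m\,w_l+\frac{\chi(z_l)}{\sqrt m}.
\end{equation}
Finally,
\begin{equation}\label{eq:g0}
g_0=-1\ \text{ if }t<0,\qquad g_0\le-1+W\sqrt{2q}\ \text{ if }t<D,\qquad g_0=0\ \text{ if }t>D+1.
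\end{equation}

(a) Use $(D+1-t)_+\le D+2+t^2$, $\,2b_{n+1}\le2N+\|y\|^2$, $\,P\le3+\sqrt m\|y\|$, and $D+5\le2N$.

(b) Under the hypothesis, $\phi(z_j)=1$ for $j\ge k$, so $\Pi_k$ changes no $b_j$. For $j>k$, the $j$-th term of $P$ minus the $k$-th term is $z_k-z_j-(j-k)/m<0$. The same holds at $\Pi_k\xi$, so $\Pi_k$ does not change $P$ either. The hypothesis is an open condition, and (b) follows.

(c) If $l\ge1$ and $g_l\ne0$, then $\chi(z_l)>0$ or $w_l>0$. Either implies $z_l\le3$, the latter because $z_l=3-P-b_l$ and $P\ge0$. As $g_l\le0$, we get $g_ly_l\ge-3|g_l|/\sqrt m$. By \eqref{eq:g0}, $g_0t\ge-(D+1)|g_0|$. Sum these inequalities and apply Cauchy--Schwarz.

(d) Suppose that $\|g\|\le1/16$. By \eqref{eq:gl},
\begin{equation}\label{eq:chi}
\frac1m\sum_{l=1}^n\chi(z_l)^2\le\|g\|^2\le\frac1{256}.
\end{equation}
Let $i$ be the first index with $z_i<2$. For $l<i$ we have $\phi(z_l)=\chi(z_l)^2/2$, so $b_i\le1/8$ and $P>7/8$. Consequently, every $j\in J$ satisfies $z_j=3-P-b_j\le17/8$, and so $\phi(z_j)\ge49/128>1/3$.

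We next bound $|J|$. If $j\in J$ is preceded by at least $15m$ elements of $J$, then $b_j\ge5$. Thus $z_j\le-2$ and $\chi(z_j)\ge1$. By \eqref{eq:chi} there are at most $m$ such indices, so $|J|\le16m$. Now \eqref{eq:gl} gives $\|g\|\ge\sqrt m\|w\|\ge W/4$, and therefore $W\le1/4$.

Since $W<1$, we have $q\ge P>0$, which forces $t<D$. By \eqref{eq:g0}, $W\sqrt{2q}\ge15/16$. It follows that $W>0$, so $P=q$, and that $\sqrt{2q}\ge15/4$, so $q>7$. Each $j\in J$ then has $z_j\le3-q$, and hence $\chi(z_j)\ge q-4\ge3q/7$. By \eqref{eq:gl} and the arithmetic--geometric mean inequality,
\[
\|g\|^2\ge4\sum_{j\in J}w_j\chi(z_j)\ge\frac67\big(W\sqrt{2q}\big)\sqrt{2q}\ge\frac67\cdot\frac{15}{16}\cdot\frac{15}4>1.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: embedding and scaling.} Set
\[
\ell=\frac{64\eps}\rho,\qquad N=\Big\lfloor\frac{\Delta}{2\rho\ell^2}\Big\rfloor,\qquad D=\frac R\ell,\qquad m=\Big\lfloor\Big(\frac{R^2}{8r\ell}\Big)^2\Big\rfloor.
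\]
Condition \eqref{eq:range} gives $\rho\Delta/\eps^2\ge2^{16}$, and then $N\ge8$, $D\ge4$, and $m\ge1$. Using $\lfloor s\rfloor\ge s/2$ for $s\ge1$, we also get
\[
D\le2^{-14}\frac{\rho\Delta}{\eps^2}\le N,\qquad n=Nm\ge2^{-33}\frac{\rho^3\Delta R^4}{r^2\eps^4}\ge2T.
\]
For a matrix $V=(v_0,\dots,v_n)$ with orthonormal columns in $\R^d$, let
\[
F(x):=\max\{H(V^\top x),\ 2\|x\|^2-8R_0^2\},\qquad f(x):=\frac{\rho\ell^2}2F(x/\ell).
\]
By Lemma~\ref{lem:hard}, $f$ is $\rho$-weakly convex and $\min f=0$.

The lower bound in \eqref{eq:growth} holds because $\ell^2R_0^2\le(5R/4)^2+9\Delta/(2\rho)\le25R^2/4$. For the upper bound, use Lemma~\ref{lem:hard}(a) together with $2\rho\ell^2N\le\Delta$ and $\rho\ell\sqrt m/2\le\rho R^2/(16r)$. If $\|x\|\le r$, then $\xi=V^\top x/\ell$ has $t\le D/2$. Hence $q\ge D^2/8\ge\sqrt m\|\xi\|$, and the last term in Lemma~\ref{lem:hard}(a) vanishes, as required.

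\emph{Step 2: nearly stationary points.} Write $z_j(x)=\sqrt m\langle v_j,x\rangle$. Let $F_k$ be defined like $F$, with $H\circ\Pi_k$ in place of $H$. By Lemma~\ref{lem:hard}(a), there is $R_1$, depending only on $N,m,D$, such that only the second branch of $F$ and of each $F_k$ is active when $\|x\|\ge R_1$. We claim that
\begin{equation}\label{eq:stat}
\dist(0,\partial F(x))\le\tfrac1{32}\quad\Longrightarrow\quad\|x\|<R_1\ \text{ and }\ z_j(x)\ge2\text{ for }j=1,\dots,n.
\end{equation}
If the second branch is active, then $\|x\|\ge2R_0$, because $H\ge0$, and its gradient $4x$ has norm above $1$. Under the premise of \eqref{eq:stat}, the first branch must therefore be active, and so $\|x\|<R_1$.

Suppose that $z_j(x)<2$ for some $j$. By Lemma~\ref{lem:hard}(d), the second branch must be active too. Every subgradient then has the form $\tau Vg+4(1-\tau)x$ with $\tau\in[0,1]$ and $g\in\partial H(V^\top x)$. Lemma~\ref{lem:hard}(c) gives $\langle Vg,x\rangle\ge-\frac12\|g\|\|x\|$. With $s_1=\tau\|g\|$ and $s_2=4(1-\tau)\|x\|$, the squared norm of the subgradient is thus at least
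\[
s_1^2+s_2^2-s_1s_2\ge(s_1+s_2)^2/4>(1/32)^2.
\]
This proves \eqref{eq:stat}.

If $\ell x$ is $\eps$-stationary for $f$, its proximal point $\ell x'$ satisfies $\|x'-x\|\le\lambda\eps/\ell\le1$ and $\dist(0,\partial F(x'))\le1/32$. By \eqref{eq:stat}, it follows that
\begin{equation}\label{eq:nec}
\|x\|\le R_1+1,\qquad\text{and }z_j(x)\le1\text{ for at most $m$ indices }j\ge1,
\end{equation}
since each such index contributes at least $1/m$ to $\|x'-x\|^2$.

\emph{Step 3: random rotation.} After rescaling, we may regard the algorithm as querying $F$. Fix its seed and draw $V$ uniformly. Consider the auxiliary run in which the $k$-th query $x^k$ is answered using $F_k$, for $k=1,\dots,T$. In this run $x^k$ is a function of $v_0,\dots,v_{k-1}$. Given these vectors, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k$. By Chebyshev's inequality,
\[
\mathbb P\Big(\|x^k\|\le R_1+1,\ |z_j(x^k)|\ge\frac1{2m}\Big)\le\frac{4m^3(R_1+1)^2}{d-n}\qquad(k\le j\le n).
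\]
Choose $d\ge n+8n^2m^3(R_1+1)^2$. Then, with probability at least $1/2$, none of these events occurs.

In that case $F=F_k$ near $x^k$ for every $k\le T$. This follows from Lemma~\ref{lem:hard}(b) if $\|x^k\|\le R_1+1$, and from the choice of $R_1$ otherwise. By induction, the auxiliary run coincides with the true run. Each $x^k$ violates \eqref{eq:nec}, because there are at least $n/2>m$ indices $j\ge k$.

So, for each seed, the algorithm fails with probability at least $1/2$ over $V$. By Fubini's theorem, there is a $V$ for which it fails with probability at least $1/2$ over the seed.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:opt} and Proposition~\ref{prop:plane}}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For the upper bounds in (a) and (b), take $a=0$ and $c^2=\Delta/\rho$. Then $\theta=1/2$, $\Gamma\le2\Delta$, $K\le\Delta+2\rho r^2$, and $T+1=\rho S^2/\Delta$. Below, $C$ is a universal constant.

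(a) Here $K\le3\rho\Delta^2/\eps^2$, so \eqref{eq:main} gives $\eps_T\le\eps$ once $S\ge C\rho\Delta^3/(r\eps^4)$. The matching lower bound is Theorem~\ref{thm:lower} with $R=\Delta/(256\eps)$.

(b) Here $K\le2\rho R^2$, so Theorem~\ref{thm:upper}(b) gives $\eps_T\le\eps$ once $S\ge C\rho\Delta R^2/(r\eps^2)$. The functions in Theorem~\ref{thm:lower} belong to the subclass, because \eqref{eq:growth} implies $f_\lambda(x)\ge\frac\rho2\|x\|^2-25\rho R^2$, and $\Delta\le\rho R^2$.

(c) For the upper bound, take $c=1$, $a=0$, and $r=S^{1/(2p-1)}$. Then $K=O(r^p)$, and \eqref{eq:main} gives $\eps_T^2=O(S^{-p/(2p-1)})$ with $S^2=T+1$. For the lower bound, apply Theorem~\ref{thm:lower} with $\rho=\Delta=1$, $R=1/(256\eps)\ge1$, and $r=R^{2/p}/2$. By \eqref{eq:growth},
\[
f(x)\le1+\|x\|^2+2^{p-4}\|x\|^p\le2^p(1+\|x\|^p),
\]
and $R^4/(r^2\eps^4)$ is of order $\eps^{-8+4/p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
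Write $\bar s=\max\{1,s\}$. Let $f(t,y)=\psi(t)+\Phi(t,y)$, where
\[
\psi(t)=\int_t^\infty\bar s^{\,-1-\gamma}\,ds,\qquad
\Phi(t,y)=\max_{s\in\R}\Big\{\bar s^{\,2-\gamma}|y|-\tfrac12(s-t)^2\Big\}.
\]
The function $\psi$ is positive, convex, and differentiable. The function $\Phi$ is finite, $1$-weakly convex, and convex in $y$. Substituting $s=t+v$ shows that it is nondecreasing in $t$. Also $\Phi(t,0)=0$ and $\Phi(t,y)\ge\bar t^{\,2-\gamma}|y|$.

Hence every $(g_1,g_2)\in\partial f(t,y)$ satisfies $g_1\ge-\bar t^{\,-1-\gamma}$, with equality if $y=0$, and $|g_2|\ge\bar t^{\,2-\gamma}$ if $y\ne0$. At $y=0$ we select $(-\bar t^{\,-1-\gamma},\bar t^{\,2-\gamma})$. Taking $s=t$ in the definition of $\Phi$ shows that this is a subgradient.

The iterates $x^k=(t_k,y_k)$ therefore satisfy $t_{k+1}\le t_k+\beta_k\bar t_k^{\,-3}$. Since $(1+s)^4\le1+15s$ on $[0,1]$, we get $\bar t_{k+1}^{\,4}\le\bar t_k^{\,4}+15\beta_k$. Thus $\bar t_k^{\,4}\le1+15S$ for $k\le T$.

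If $\|\nabla f_\lambda(x^k)\|<1$, then $\nabla f_\lambda(x^k)\in\partial f(\widehat x^k)$ forces $\widehat x^k=(\widehat t,0)$, and $\widehat t\le t_k+1$ because $\lambda<1$. In all cases, then, $\|\nabla f_\lambda(x^k)\|\ge(2\bar t_k)^{-1-\gamma}$. Squaring gives the claim.
\end{proof}

\section{Convergence with Diminishing Step Sizes}\label{sec:conv}

Take $\beta_k=c/(\sqrt{k+1}\log(k+2))$, a rule used for convex functions in \cite{LZZS}. Then $\Gamma$ is bounded in $T$ and $S\ge c\sqrt{T+1}/\log(T+2)$. Along a single run, Theorem~\ref{thm:upper} gives $\eps_T^2=O(T^{-1/4}\sqrt{\log T})$ in general, and $\eps_T^2=O(T^{-1/2}\log T)$ if the sublevel sets are bounded. These rates concern the best iterate. The next result concerns the whole sequence.

\begin{theorem}[convergence of $\SubGrad$ for all weakly convex functions]\label{thm:conv}
Let $f$ be $\rho$-weakly convex and bounded below. If $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$, then $\nabla f_\lambda(x^k)\to0$.
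\end{theorem}

\begin{proof}
Let $Q_k=\sum_{j\ge k}\beta_j^2$. By Lemma~\ref{lem:rec} with $h=f$ and $\delta=0$, the sequence $f_\lambda(x^k)+Q_k/(2\lambda)$ is nonincreasing. It is bounded below, so $f_\lambda(x^k)$ converges.

Fix $k$, and put $z=\widehat x^k$ and $M=\|x^k-z\|^2+Q_k$. We claim that
\begin{equation}\label{eq:future}
\inf_{j\ge k}f(x^j)\le f(z)+\rho M/2.
\end{equation}
Otherwise, there is $\gamma>0$ with $f(x^j)\ge f(z)+\rho M/2+\gamma$ for all $j\ge k$. Whenever $\|x^j-z\|^2+Q_j\le M$, inequality \eqref{eq:wc} gives $\langle g(x^j),x^j-z\rangle\ge\gamma$, and hence
\[
\|x^{j+1}-z\|^2+Q_{j+1}\le\|x^j-z\|^2+Q_j-\frac{2\gamma\beta_j}{\|g(x^j)\|}.
\]
By induction this holds for all $j\ge k$. The iterates are then bounded, and so are their subgradients. Summing contradicts $\sum_j\beta_j=\infty$, which proves \eqref{eq:future}.

The right-hand side of \eqref{eq:future} equals $f_\lambda(x^k)-\frac{\theta\lambda}2\|\nabla f_\lambda(x^k)\|^2+\rho Q_k/2$. Since $f_\lambda\le f$,
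\[
\frac{\theta\lambda}2\|\nabla f_\lambda(x^k)\|^2\le f_\lambda(x^k)-\inf_{j\ge k}f_\lambda(x^j)+\frac{\rho Q_k}2\longrightarrow0.\qedhere
\]
\end{proof}

\section{Application to the Stochastic Subgradient Method}\label{sec:stoch}

The stochastic result in \cite{LZZS} requires convexity and interpolation, and its authors ask whether these can be dropped. We assume only unbiased noise of bounded variance.

Let $\Exp_k$ denote expectation given the history up to $x^k$. At $x^k$ we draw two conditionally independent estimates $\tilde g^k$ and $\bar g^k$. Each has conditional mean $g(x^k)\in\partial f(x^k)$ and conditional mean squared error at most $\sigma^2$, where $\sigma>0$. With deterministic $x^0$ and $\beta_k>0$, the update is
\begin{equation}\label{eq:ssm}
x^{k+1}=x^k-\beta_ku^k,\qquad u^k:=\frac{\tilde g^k}{\|\bar g^k\|+\sigma}.
\end{equation}
The idea of normalizing with an independent sample is taken from Gao and Deng \cite{GD}.

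\begin{corollary}[complexity in the stochastic case]\label{cor:stoch}
Let $f$ be $\rho$-weakly convex and bounded below, fix $a$ and $r$, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$, the iterates \eqref{eq:ssm} satisfy \eqref{eq:main} with $\Gamma$ replaced by $\Gamma':=3\Gamma/\zeta$ and $K$ replaced by $K':=K+2\sigma r$.
\end{corollary}

\begin{proof}
Write $g=g(x^k)$, which may now be zero. By independence and Jensen's inequality, $\Exp_ku^k=\nu g$ with $\nu\ge1/(\|g\|+2\sigma)$. Since $\|g\|/(\|\bar g^k\|+\sigma)\le\max\{1,\|\bar g^k-g\|/\sigma\}$,
\[
\Exp_k\|u^k\|^2\le\Exp_k\frac{\|g\|^2+\sigma^2}{(\|\bar g^k\|+\sigma)^2}\le3.
\]
For $h$, $z^k$, and $\delta$ as in Lemma~\ref{lem:rec}, inequalities \eqref{eq:sep} and \eqref{eq:step} therefore give
\begin{equation}\label{eq:srec}
U(x^k;z^k,\delta)+2\sigma\delta\le f(x^k)\quad\Longrightarrow\quad
\Exp_kh_\lambda(x^{k+1})\le h_\lambda(x^k)-\frac{\beta_k\delta}\lambda+\frac{3\beta_k^2}{2\lambda}.
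\end{equation}

First take $\delta=2\lambda\Gamma'/S$. Let $\tau$ be the first $k\le T$ with
\[
\frac{\theta\lambda}2\|\nabla f_\lambda(x^k)\|^2\le e_\delta(x^k)-f_\lambda(x^k)+2\sigma\delta,
\]
and let $\tau=T+1$ if there is none. If $\tau\ne0$, then \eqref{eq:env} shows that $e_\delta(x^0)-f^*\le2(f_\lambda(x^0)-f^*)$ and that \eqref{eq:srec} applies to $h_\lambda=e_\delta$ for $k<\tau$. Summing up to $\tau$ and taking expectations gives $(\delta S/\lambda)\,\mathbb P(\tau>T)\le3\Gamma$. Hence $\mathbb P(\tau>T)\le\zeta/2$. When $\tau\le T$, Lemma~\ref{lem:ball} gives \eqref{eq:key} at $k=\tau$, with $\Gamma'$ and $K'$ in place of $\Gamma$ and $K$.

Next define $A$ and $B$ by \eqref{eq:AB} with $\Gamma'$ and $K'$, and put $\eps^2=A+\sqrt B$. We may assume that $x^0$ is not $\eps$-stationary. With $\eta=\theta\eps$ and $h=f+\eta\|\cdot-x^0\|$, set
\[
Y_k:=h_\lambda(x^k)-f^*+\frac{\lambda\eta^2}2+\frac3{2\lambda}\sum_{j=k}^T\beta_j^2.
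\]
By \eqref{eq:coercive} and \eqref{eq:initial}, $Y_k\ge\eta\|x^k-x^0\|$ and $Y_0\le4\Gamma$. By \eqref{eq:ekeland} and \eqref{eq:srec} with $\delta=0$, the process $Y_k$, stopped at the first $\eps$-stationary iterate, is a nonnegative supermartingale. By the maximal inequality, it exceeds $4\Gamma'$ with probability at most $\zeta/3$.

Outside these two exceptional events, $\eps_T>\eps$ would imply $\|x^\tau-x^0\|\le4\Gamma'/(\theta\eps)$. Then $\eps_T^2\le A+B/\eps^2\le\eps^2$, a contradiction.
\end{proof}

For fixed $\sigma$ and $\zeta$, the rule \eqref{eq:const} thus needs $O(\eps^{-8})$ samples. By Theorem~\ref{thm:lower}, this exponent cannot be reduced even without noise.

\section{Conclusion and Discussion}

Weak convexity and a finite infimum are enough for $\SubGrad$ to have polynomial, dimension-free complexity. Given only a bound for $f$ on one ball, the optimal order is $\eps^{-8}$. Growth of degree $p\ge2$ lowers it to $\eps^{-8+4/p}$, and a bound on the radius of the sublevel set lowers it to $\eps^{-4}$. The same method attains all three.

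Two questions remain open. Theorem~\ref{thm:lower} needs a large dimension, and Proposition~\ref{prop:plane} concerns $\SubGrad$ only, so the best complexity in fixed dimension is not determined here. Also, Corollary~\ref{cor:stoch} depends polynomially on $1/\zeta$, and we do not know whether a logarithmic dependence is possible under the same assumptions.

\end{document}
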